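\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\sepd}{\mathrm{sep}^{\#}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tA}{\tilde A}
\newcommand{\tP}{\tilde P}

\title{Weakly coupled LQ systems: an elementary proof\\ of the a posteriori estimates}
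\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider stabilizable LQ problems with positive definite weights. Koltai and Junge bounded the first order change of the optimal value function under a coupling, and showed that this bound allows a relative change of at least $100\%$ once the coupling destabilizes the optimally controlled uncoupled system. We prove their result by linear algebra. At a generalized eigenvector of their two solutions, the original and the perturbed Riccati equation become scalar equations. Subtracting these replaces the implicit function theorem, fixed point arguments and all regularity theory for the solution. The same approach gives the block-wise and the discrete time estimates. In continuous time we also obtain an explicit remainder, and we show that a destabilizing coupling which preserves stabilizability changes the optimal feedback by more than $100\%$ at some state.
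\end{abstract}

% === INTRO ===
\section{Introduction}

A large control system often consists of small subsystems which interact only weakly. It is then tempting to neglect the interaction and to control each subsystem optimally on its own. Koltai and Junge~\cite{KJ12} call this the \emph{naive feedback}, and they ask how far the optimal value function moves when the coupling is switched on.

For the linear quadratic (LQ) problem the optimal value function is $x^TPx$, where $P$ solves a Riccati equation. We assume, as they do, that the weights are positive definite and that a positive definite solution exists. The main result of~\cite{KJ12} (Theorem~3, Proposition~11 and inequality~(11) there) has two parts. First, a perturbation $\delta A$ of the system matrix causes a relative change of $P$ of at most $2\fnorm{\delta A}/s$, up to terms of second order, where $s$ is the separation of the closed loop matrix from its negative transpose. Second, $2\fnorm{\delta A}/s\ge1$ whenever $\delta A$ destabilizes the closed loop.

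The second part takes one line with a known test matrix, so the work lies in the first. The change $\delta P$ satisfies a quadratic matrix equation. This equation has in general several solutions, some of which stay large as $\delta A\to0$, and one must show that $\delta P$ is of order $\delta A$. The standard proofs construct a small solution, by the implicit function theorem or by a fixed point theorem, and then identify it with $\delta P$. We bound $\delta P$ directly, using only the spectral theorem for symmetric matrices and the scalar identity~\eqref{eq:scalar} below.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:cont} contains the new proof of the sensitivity estimate and compares it with earlier ones. The block-wise estimate follows in Section~\ref{sec:block}, and the discrete time one in Section~\ref{sec:discr}. In Section~\ref{sec:destab} we complete the proof of the main result. Since a large upper bound does not force a large change, we also show there what does have to change in continuous time, and what does not.

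% === SETTING ===
\section{The optimal value function and the Riccati equation}\label{sec:setting}

Consider the real system $\dot x=Ax+Bu$ with the cost $\int_0^\infty x^TQx+u^TRu\,dt$, where $Q$ and $R$ are symmetric positive definite (spd). Put $G=BR^{-1}B^T$. A matrix is \emph{stable} if all its eigenvalues have negative real part, and $(A,B)$ is \emph{stabilizable} if $A-BK$ is stable for some $K$. In this case the Riccati equation
\begin{equation}\label{eq:ric}
A^TP+PA=PGP-Q
\end{equation}
has an spd solution $P=P(A)$, the optimal value function is $V(x)=x^TPx$, and the optimal feedback is $u(x)=-R^{-1}B^TPx$; see~\cite{LR95,Son98}. Of this theory our estimates use only the existence of an spd solution, which is needed to state them. Uniqueness is the case $\delta A=0$ of Lemma~\ref{lem:apriori}.

The closed loop matrix $A_{cl}=A-GP$ satisfies
\begin{equation}\label{eq:lyap}
A_{cl}^TP+PA_{cl}=-Q-PGP .
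\end{equation}
So $A_{cl}w=\lambda w$ with $w\ne0$ implies $2\,\mathrm{Re}\,\lambda\cdot w^*Pw<0$, and $A_{cl}$ is stable.

Throughout, $(A,B)$ is stabilizable, $B$, $Q$ and $R$ are fixed, and
\[
\tA=A+\delta A,\qquad \tP=P+\delta P,
\]
where $\delta A$ is real and $\tP$ is an spd solution of~\eqref{eq:ric} with $\tA$ in place of $A$. Statements about $\tP$ refer to those $\delta A$ for which it exists. These include all small $\delta A$, because $A_{cl}+\delta A$ is then stable. The symbol $\bigo$ refers to $\delta A\to0$, with constants depending on $A,B,Q,R$ only. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite.

The system is \emph{uncoupled} if $A,B,Q,R$ are block diagonal with respect to a given splitting into subsystems. Then $DPD$ solves~\eqref{eq:ric} for each block matrix $D=\mathrm{diag}(\pm I,\dots,\pm I)$. By uniqueness $DPD=P$, so $P$ and $A_{cl}$ are block diagonal too. A \emph{coupling} is a perturbation $\delta A$ with zero diagonal blocks. Block structure is assumed only where we say so.

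% === CONTINUOUS TIME ===
\section{Sensitivity of the optimal value function --- continuous time}\label{sec:cont}

The estimate is expressed through the following quantity; see~\cite{Var79}.
\begin{definition}[Separation]
For real square matrices $X$ and $Y$ let $\sep(X,Y)=\min_{\fnorm{Z}=1}\fnorm{XZ-ZY}$.
\end{definition}
This is the smallest singular value of the real matrix $I\otimes X-Y^T\otimes I$, so $Z$ may be taken real or complex. Transposing this matrix, or $Z$, shows that $\sep(X,Y)=\sep(X^T,Y^T)=\sep(Y,X)$. Hence
\begin{equation}\label{eq:sep}
\sep(N,-M^T)\,\fnorm{Z}\le\fnorm{M^TZ+ZN}\qquad\text{for all }Z .
\end{equation}
If $M$ and $N$ are stable, then $\sep(N,-M^T)>0$, since each eigenvalue of $I\otimes N+M\otimes I$ is the sum of an eigenvalue of $M$ and one of $N$. We write $s=\sep(A_{cl},-A_{cl}^T)>0$.

The key step is a comparison of the two value functions.

\begin{lemma}\label{lem:apriori}
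With $\eta=2\|Q^{-1}\|_2\|P\,\delta A\|_2$ it holds that $-\eta\tP\le\delta P\le\eta\tP$. In particular, $\delta P=\bigo(\fnorm{\delta A})$.
\end{lemma}
\begin{proof}
As $P$ and $\tP$ are spd, there is a $\tP$-orthogonal basis of real vectors $v$ with $\tP v=\mu Pv$, where $\mu>0$ depends on $v$. For such a $v$ put $g=v^TPGPv\ge0$ and $q=v^TQv>0$. The two Riccati equations, evaluated at $v$, read
\[
2v^TPAv=g-q,\qquad 2v^TP\tA v=\mu g-q/\mu .
\]
Their difference is
\begin{equation}\label{eq:scalar}
2v^TP\,\delta A\,v=(1-1/\mu)(\mu g+q).
\end{equation}
Thus $|1-1/\mu|\le 2|v^TP\,\delta A\,v|/q\le\eta$. Since $\delta P\,v=(1-1/\mu)\tP v$ for each basis vector, the first claim follows. It gives $\|\delta P\|_2\le\eta(\|P\|_2+\|\delta P\|_2)$, so $\|\delta P\|_2\le2\eta\|P\|_2$ for $\eta\le1/2$.
\end{proof}

As $\fnorm{P\,\delta A}\le\fnorm{P}\fnorm{\delta A}$, the next statement contains Theorem~3 of~\cite{KJ12}.

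\begin{theorem}\label{thm:sens}
It holds that
\begin{equation}\label{eq:estim}
\fnorm{\delta P}\le\frac{2\fnorm{P\,\delta A}}{\sep(A_{cl},-A_{cl}^T)}+\bigo\big(\fnorm{\delta A}^2\big).
\end{equation}
\end{theorem}
\begin{proof}
Subtract the two Riccati equations and use $\tP G\tP-PGP=PG\,\delta P+\delta P\,GP+\delta P\,G\,\delta P$. This gives
\begin{equation}\label{eq:diff}
A_{cl}^T\,\delta P+\delta P\,A_{cl}=-\delta A^T\tP-\tP\,\delta A+\delta P\,G\,\delta P .
\end{equation}
By Lemma~\ref{lem:apriori} the right hand side is $-\delta A^TP-P\,\delta A+\bigo(\fnorm{\delta A}^2)$. Now apply~\eqref{eq:sep}.
\end{proof}

Differentiability of $P(\cdot)$ is a consequence of this proof. Indeed, as $s>0$, we have shown that $\delta P=X+\bigo(\fnorm{\delta A}^2)$, where $X=DP(A)\cdot\delta A$ is the unique solution of
\begin{equation}\label{eq:deriv}
A_{cl}^TX+XA_{cl}=-\delta A^TP-P\,\delta A .
\end{equation}

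\begin{remark}\quad
\begin{enumerate}[a)]
\item First order bounds of this type go back to Byers~\cite{Bye85} and to Kenney and Hewer~\cite{KH90}, and the identity~\eqref{eq:diff} is standard. Our contribution is the passage through Lemma~\ref{lem:apriori}.

\item The shortest earlier proof we know is the one by implicit differentiation, given in~\cite{KJ12}. It quotes the analyticity of $P(\cdot)$ from~\cite{Del83}. That reference can be avoided, but one still needs the implicit function theorem to produce a smooth branch of solutions, the uniqueness theorem to identify this branch with $P(\cdot)$, and Taylor's theorem. The subtraction~\eqref{eq:scalar} replaces all three. The non-local analyses~\cite{KPC86,Sun98} treat~\eqref{eq:diff} as a fixed point problem, which requires an invariant set, a fixed point theorem and again an identification. These methods cover more general perturbations and semidefinite $Q$, whereas Lemma~\ref{lem:apriori} uses the hypothesis of~\cite{KJ12} that $Q$ is definite.

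\item In discrete time, Lipschitz bounds with other constants have been derived by a direct argument for controllable systems~\cite{MTR19}, by a differential inequality along a path of systems~\cite{SF20}, and by frequency domain estimates which take the continuity of $P(\cdot)$ as an input~\cite{NBS26}.

\item The closest earlier idea is the contraction of Riccati flows and maps in Thompson's metric~\cite{LW94,LL07,GQ12}. The distance of $P$ and $\tP$ in this metric is $\max|\log\mu|$, and Gaubert and Qu~\cite{GQ12} test the vector field in the directions where one matrix touches a multiple of the other. Lemma~\ref{lem:apriori} is a stationary form of this idea, applied to two different equations. It needs no flow and no contraction theorem.
\end{enumerate}
\end{remark}

Remark~4 of~\cite{KJ12} points out that the proof given there says nothing about the size of the higher order terms. The identity~\eqref{eq:scalar} controls them as well. The following bound is not needed later.

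\begin{corollary}\label{cor:explicit}
Let $\kappa=\|P\|_2\|P^{-1}\|_2$. If $2(1+\kappa)\fnorm{\delta A}<s$, then
\[
\fnorm{\delta P}\le\frac{2\fnorm{P\,\delta A}}{s-2(1+\kappa)\fnorm{\delta A}} .
\]
\end{corollary}
\begin{proof}
Let $W=\delta P\,G\,\delta P\ge0$. Multiplying~\eqref{eq:scalar} by $\mu-1$ and using $\delta P\,v=(\mu-1)Pv$, we get
\[
2v^T\delta P\,\delta A\,v=(\mu-1)^2(g+q/\mu)\ge v^TWv .
\]
The basis is also $P$-orthogonal, so we can scale it to satisfy $\sum vv^T=P^{-1}$. Summation gives
\[
\fnorm{W}\le\tr W\le\|P\|_2\tr(P^{-1}W)\le2\|P\|_2\tr(P^{-1}\delta P\,\delta A)\le2\kappa\fnorm{\delta P}\fnorm{\delta A}.
\]
Hence~\eqref{eq:sep} and~\eqref{eq:diff} yield $s\fnorm{\delta P}\le2\fnorm{P\,\delta A}+2(1+\kappa)\fnorm{\delta A}\fnorm{\delta P}$.
\end{proof}

% === BLOCKS ===
\section{Block-wise estimates}\label{sec:block}

Let $X_{i,j}$ denote the block of a matrix $X$ which belongs to the subsystems $i$ and $j$. The coupling-adapted estimate, Lemma~5 of~\cite{KJ12}, is read off from~\eqref{eq:deriv} in the same way as there.

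\begin{corollary}\label{cor:block}
If the system is uncoupled, then for every $\delta A$
\[
\fnorm{(DP(A)\cdot\delta A)_{i,j}}\le\frac{\fnorm{P_{i,i}}+\fnorm{P_{j,j}}}{\sep\big((A_{cl})_{j,j},-(A_{cl})_{i,i}^T\big)}\max\big\{\fnorm{\delta A_{i,j}},\fnorm{\delta A_{j,i}}\big\}.
\]
\end{corollary}
\begin{proof}
Since $P$ and $A_{cl}$ are block diagonal, the $(i,j)$ block of~\eqref{eq:deriv} is
\[
(A_{cl})_{i,i}^TX_{i,j}+X_{i,j}(A_{cl})_{j,j}=-(\delta A_{j,i})^TP_{j,j}-P_{i,i}\,\delta A_{i,j}.
\]
The diagonal blocks of $A_{cl}$ are stable, and~\eqref{eq:sep} gives the claim.
\end{proof}

% === DISCRETE TIME ===
\section{Sensitivity of the optimal value function --- discrete time}\label{sec:discr}

Now let $x_{m+1}=Ax_m+Bu_m$, with the cost $\sum_{m\ge0}x_m^TQx_m+u_m^TRu_m$ and spd weights. Here a matrix is stable if its eigenvalues lie in the open unit disc. For stabilizable $(A,B)$ the optimal value function is $x^TPx$, where $P=P(A)$ is an spd solution of
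\begin{equation}\label{eq:dare}
P=Q+A^T\Phi(P)A,\qquad \Phi(P)=P-PB(R+B^TPB)^{-1}B^TP=(P^{-1}+G)^{-1};
\end{equation}
see~\cite{LR95}. The closed loop matrix is
\[
A_{cl}=A-B(R+B^TPB)^{-1}B^TPA=(I+GP)^{-1}A .
\]
As $\Phi(P)A=PA_{cl}$, equation~\eqref{eq:dare} can be written as
\begin{equation}\label{eq:dare2}
P-Q=A^TPA_{cl}=A_{cl}^TPA=A_{cl}^T(P+PGP)A_{cl}.
\end{equation}
So $P-A_{cl}^TPA_{cl}$ is spd, and evaluation at an eigenvector shows that $A_{cl}$ is stable. We define $\tA$, $\tP$ and $\delta P$ as before, and $\tA_{cl}=(I+G\tP)^{-1}\tA$. Again $\tP$ exists for small $\delta A$.

The comparison step now uses the monotonicity and subhomogeneity of $\Phi$, the properties behind the contraction results in~\cite{LW94,GQ12}.

\begin{lemma}\label{lem:apriorid}
Let $S=\tA^T\Phi(P)\tA-A^T\Phi(P)A$. The conclusions of Lemma~\ref{lem:apriori} hold in discrete time with $\eta=\|Q^{-1}\|_2\|S\|_2$.
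\end{lemma}
\begin{proof}
Let $\tP v=\mu Pv$, $v\neq0$. If $\mu$ is the largest such eigenvalue and $\mu\ge1$, then $\tP\le\mu P$. Hence $\tP^{-1}+G\ge(P^{-1}+G)/\mu$, that is, $\Phi(\tP)\le\mu\Phi(P)$. By~\eqref{eq:dare},
\[
0=v^T(\tP-\mu P)v\le(1-\mu)\,v^TQv+\mu\,v^TSv,
\]
so $1-1/\mu\le\eta$. If $\mu$ is the smallest eigenvalue and $\mu\le1$, the matrix inequalities and the displayed one are reversed, and $1-1/\mu\ge-\eta$. Thus $|1-1/\mu|\le\eta$ for all eigenvalues. Since $S=\bigo(\fnorm{\delta A})$, we conclude as in Lemma~\ref{lem:apriori}.
\end{proof}

As in Section~\ref{sec:setting}, it follows that $P$ is unique, and that $P$ and $A_{cl}$ are block diagonal for an uncoupled system. The separation is replaced by
\[
\sepd(M,N)=\min_{\fnorm{Z}=1}\fnorm{Z-M^TZN}=\sigma_{\min}(I-M^T\otimes N^T).
\]
It is positive for stable $M$ and $N$, since $M^T\otimes N^T$ then has spectral radius less than one. The following is Theorem~7 of~\cite{KJ12}.

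\begin{theorem}\label{thm:discr}
If the discrete time system is uncoupled, then $P(\cdot)$ is differentiable at $A$, and for every $\delta A$
\begin{equation}\label{eq:estimd}
\fnorm{(DP(A)\cdot\delta A)_{i,j}}\le\frac{\fnorm{P_{i,i}(A_{cl})_{i,i}}+\fnorm{(A_{cl})_{j,j}^TP_{j,j}}}{\sepd\big((A_{cl})_{i,i},(A_{cl})_{j,j}\big)}\max\big\{\fnorm{\delta A_{i,j}},\fnorm{\delta A_{j,i}}\big\}.
\end{equation}
\end{theorem}
\begin{proof}
From~\eqref{eq:dare2}, and from $\delta P=(I+PG)\tP-P(I+G\tP)$, we obtain respectively
\[
\delta P=\tA^T\tP\tA_{cl}-A_{cl}^TPA,\qquad A_{cl}^T\,\delta P\,\tA_{cl}=A^T\tP\tA_{cl}-A_{cl}^TP\tA .
\]
The difference is
\[
\delta P-A_{cl}^T\,\delta P\,\tA_{cl}=\delta A^T\tP\tA_{cl}+A_{cl}^TP\,\delta A .
\]
By Lemma~\ref{lem:apriorid}, $\delta P$ and hence $\tA_{cl}-A_{cl}$ are $\bigo(\fnorm{\delta A})$. Dropping the tildes therefore causes an error $\bigo(\fnorm{\delta A}^2)$. As $\sepd(A_{cl},A_{cl})>0$, we get $\delta P=X+\bigo(\fnorm{\delta A}^2)$, where $X$ solves
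\[
X-A_{cl}^TXA_{cl}=\delta A^TPA_{cl}+A_{cl}^TP\,\delta A .
\]
So $X=DP(A)\cdot\delta A$. The $(i,j)$ block of this equation is
\[
X_{i,j}-(A_{cl})_{i,i}^TX_{i,j}(A_{cl})_{j,j}=(\delta A_{j,i})^TP_{j,j}(A_{cl})_{j,j}+(A_{cl})_{i,i}^TP_{i,i}\,\delta A_{i,j},
\]
and taking norms gives~\eqref{eq:estimd}.
\end{proof}

% === DESTABILIZED SYSTEMS ===
\section{Destabilizing couplings}\label{sec:destab}

\subsection{Continuous time}

We call $\delta A$ \emph{destabilizing} if $A_{cl}+\delta A$ is not stable. For a coupling of an uncoupled system this means that the naive feedback fails. The \emph{stability radius}~\cite{HP86} of a real square matrix $M$ is
\[
r(M)=\min\big\{\|E\|_2 : E\text{ complex, and } M+E \text{ has an eigenvalue in } i\R\big\}.
\]

\begin{proposition}\label{prop:radius}
For every real square matrix $M$ we have $\sep(M,-M^T)\le2r(M)$.
\end{proposition}
This inequality is due to Van Loan~\cite{VL85} for the Frobenius norm radius, and to Hewer and Kenney~\cite{HK88,KH90} in the form above. In~\cite{KJ12} it is deduced from a theorem of Varah by way of pseudospectra. The appendix gives a direct verification with a rank one test matrix. We claim no novelty for this device, which~\cite{KJ12} itself uses in discrete time.

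Part a) of the next theorem, together with Theorem~\ref{thm:sens}, is the main result of~\cite{KJ12}. Part b) adds a lower bound.

\begin{theorem}\label{thm:main}
Let $\delta A$ be destabilizing.
\begin{enumerate}[a)]
\item The first order bound for $\fnorm{\delta P}/\fnorm{P}$ satisfies
\[
\frac{2\fnorm{\delta A}}{\sep(A_{cl},-A_{cl}^T)}\ge\frac{\|\delta A\|_2}{r(A_{cl})}\ge1 .
\]
\item Let $(\tA,B)$ be stabilizable, and let $\delta u(x)=-R^{-1}B^T\delta P\,x$ be the change of the optimal feedback. Then there is a real $x\ne0$ with
\[
\delta u(x)^TR\,\delta u(x)\ge u(x)^TR\,u(x)+x^TQx .
\]
In particular, $\|G\|_2\|\delta P\|_2^2\ge\lambda_{\min}(Q)$, however small $\delta A$ is.
\end{enumerate}
\end{theorem}
\begin{proof}
a) By continuity of the eigenvalues, $A_{cl}+t\,\delta A$ has an eigenvalue in $i\R$ for some $t\in(0,1]$. So $r(A_{cl})\le\|\delta A\|_2\le\fnorm{\delta A}$, and Proposition~\ref{prop:radius} applies.

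b) The sum of~\eqref{eq:lyap} and~\eqref{eq:diff} is the familiar completed square (cf.~\cite{Kle68})
\[
(A_{cl}+\delta A)^T\tP+\tP(A_{cl}+\delta A)=\delta P\,G\,\delta P-PGP-Q .
\]
Let $w$ be an eigenvector of $A_{cl}+\delta A$ whose eigenvalue has $\mathrm{Re}\,\lambda\ge0$. At $w$ the left hand side takes the value $2\,\mathrm{Re}\,\lambda\cdot w^*\tP w\ge0$. Hence the real symmetric matrix on the right is not negative definite, and $x^T\delta P\,G\,\delta P\,x\ge x^TPGPx+x^TQx$ for some real $x\ne0$. This is the claim.
\end{proof}

\paragraph{Examples.}
The first example is an exactly solvable variant of Example~17 in~\cite{KJ12}. It shows that the drastic change allowed by part a) does occur for arbitrarily weak couplings. The second shows that it need not occur.

\begin{example}\label{ex:osc}
Take two oscillators, a number $\ep>0$, and the coupling $\delta A=\tau J$:
\[
A=I_2\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=R=I_4,\qquad Q=\ep^2I_4,\qquad J=\begin{pmatrix}0&I_2\\I_2&0\end{pmatrix}.
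\]
Since $A^T=-A$, $AJ=JA$ and $J^2=I$, substitution into~\eqref{eq:ric} confirms that
\[
P=\ep I,\qquad \tP=\sqrt{\ep^2+\tau^2}\,I+\tau J .
\]
The matrix $A_{cl}=A-\ep I$ is normal with eigenvalues $-\ep\pm i$, so $s=2\ep$. For fixed $\ep$, both sides of~\eqref{eq:estim} equal $2|\tau|+\bigo(\tau^2)$, so that estimate is sharp.

For $\tau=\ep$ the matrix $A_{cl}+\delta A$ has the eigenvalues $\pm i$, and the coupling is destabilizing. Its blocks have $\ep$ times the norm of the diagonal blocks of $A$. Yet for every $\ep$ we have $\fnorm{\delta P}/\fnorm{P}=(4-2\sqrt2)^{1/2}>1$, and the off-diagonal blocks of $\tP$ are $1/\sqrt2$ times the diagonal ones.
\end{example}

\begin{example}\label{ex:not}
Keep $\tau=\ep$ and add the isolated scalar subsystem $\dot x_3=-x_3+u_3$ with the cost $x_3^2+u_3^2$. Both $P$ and $\tP$ gain the diagonal entry $\sqrt2-1$. The coupling is still destabilizing, but $\fnorm{\delta P}/\fnorm{P}\to0$ as $\ep\to0$.
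\end{example}

\subsection{Discrete time}

Let $r^\#(M)$ be defined like $r(M)$, with the unit circle in place of $i\R$. The following is Proposition~18 of~\cite{KJ12}. For completeness the appendix gives their argument in condensed form.

\begin{proposition}\label{prop:radiusd}
For every real square matrix $M$ we have $\sepd(M,M)\le r^\#(M)\big(2+r^\#(M)\big)$.
\end{proposition}

For an uncoupled system the map $Z\mapsto Z-A_{cl}^TZA_{cl}$ acts on each block separately, so $\sepd(A_{cl},A_{cl})$ is the smallest of the denominators in~\eqref{eq:estimd}. If $\delta A$ is destabilizing, then $r^\#(A_{cl})\le\|\delta A\|_2$ as before, and this denominator is at most $\|\delta A\|_2(2+\|\delta A\|_2)$.

% === CONCLUSION ===
\section{Conclusions}

For positive definite weights, the a posteriori estimates of Koltai and Junge follow from subtracting the two Riccati equations twice. At a generalized eigenvector the difference shows that $\delta P$ is of first order. As a matrix equation it then determines the first order term. In continuous time the same two identities bound the remainder, and show that a destabilizing coupling which preserves stabilizability forces a large change of the optimal feedback at some state. The relative change of the value function in the Frobenius norm can be large or small, as Examples~\ref{ex:osc} and~\ref{ex:not} show.

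The bound of Corollary~\ref{cor:explicit} involves $\fnorm{\delta A}$, which may grow with the number of subsystems. A natural next question is which coupling structures admit a block-wise remainder independent of this number.

\section{Appendix}

\noindent\textbf{Proof of Proposition~\ref{prop:radius}:}
Choose $E$ with $\|E\|_2=r(M)$, a unit vector $v$ and $\omega\in\R$ such that $(M+E)v=i\omega v$. Put $w=Ev$ and $Z=vv^*$, so that $\fnorm{Z}=1$ and $Mv=i\omega v-w$. Then
\[
\sep(M,-M^T)\le\fnorm{MZ+ZM^T}=\fnorm{wv^*+vw^*}\le2\|w\|_2\le2r(M).
\]
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:radiusd}:}
In the same way we find a unit vector $v$ with $Mv=\lambda v-w$, where $|\lambda|=1$ and $\|w\|_2\le r^\#(M)$. For $Z=vv^*$ we get
\[
\sepd(M,M)=\sepd(M^T,M^T)\le\fnorm{Z-MZM^T}=\fnorm{\lambda vw^*+\bar\lambda wv^*-ww^*}\le2\|w\|_2+\|w\|_2^2 .
\]
\hfill$\Box$

\end{document}
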